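\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\M}[1]{\boldsymbol{#1}}
\newcommand{\T}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\renewcommand{\t}{^\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Tail Bounds for the Khatri-Rao Randomized Range Finder\\ in the Spectral and Frobenius Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized range finder approximates a matrix by projecting it onto the span of a random sketch. For inputs with tensor structure, the sketch is often formed with a Khatri-Rao random projection (KRP) of order $d$. Saibaba, Verma, and Ballard showed that $C^d(r+L)^d$ columns, where $L=\ln(1/\delta)$, give a constant multiple of the best rank-$r$ Frobenius error with probability $1-\delta$. We determine how the sketch size depends jointly on the rank, the accuracy, the failure probability, and the order. For every $\epsilon>0$, we show that $36(r+L)/\psi(\epsilon(r+L)/r)$ columns give the factor $1+\epsilon$, along with a spectral norm bound. Here $\psi$ is a scalar function defined by the law of one column. This size is optimal in both norms, up to a factor independent of $d$, when one mode is large and the size exceeds a constant multiple of $r+L$. For random signs, it is of order $2^d(r/\epsilon+r+L)$. For Gaussian factors, $36(\pi/2)^d(r/\epsilon+r+L)$ columns suffice, and we find the exact exponential rate in $d$ across all accuracies and failure probabilities. In particular, $\mc{O}(3.57^d\,r/\epsilon+r+L)$ Gaussian KRP columns suffice, so that the price of a small failure probability need not grow with $d$ at all. The bounds carry over to randomized Tucker compression.
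\end{abstract}

\section{Introduction}
Many algorithms for compressing matrices and tensors begin by finding a subspace that captures most of the range of a matrix $\M{M}$. The randomized range finder~\cite{hmt} takes this subspace to be the range of a sketch $\M{M\Omega}$, where $\M\Omega$ is a random matrix with $\ell$ columns. If $\M{M}$ is the unfolding of a tensor or a sum of Kronecker products, a natural choice for $\M\Omega$ is a Khatri-Rao random projection (KRP), each of whose columns is a Kronecker product of $d$ short random vectors. A KRP needs few random numbers and can be applied without being formed.

The difficulty in analyzing KRPs is that their columns have heavy tails. The main theorem of Saibaba, Verma, and Ballard~\cite[Theorem 3.1]{svb} requires
\begin{equation}\label{eqn:svb}
\ell\ge C^d\ln^d(2\cdot 9^r/\delta).
\end{equation}
It concludes that, with probability $1-\delta$, the squared Frobenius error is at most $3+2\Gamma$ times that of the best rank-$r$ approximation, where $\Gamma$ is at least $(C')^d\ln^d(2/\delta)/\ell$. The $d$-th powers come from bounding how much $\M\Omega\t$ can stretch a vector. However, the range of $\M{M\Omega}$ does not change when a column is rescaled, and it cannot shrink when a column is added. Unusually large columns should therefore be harmless. This paper gives an analysis that never bounds a stretch, and shows that the resulting sketch size is the right one.

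\paragraph{Contributions} Write $L=\ln(1/\delta)$.
\begin{enumerate}
\item We prove an error bound with factor $1+\epsilon$ in the Frobenius norm, and a companion bound in the spectral norm, for all $\epsilon>0$ and $0<\delta<1$ (Theorem~\ref{thm:upper}). The distribution and the order of the KRP enter through a single function $\psi$, which we call its profile.
\item We prove a lower bound in terms of the same function, which matches the upper bound simultaneously in $r$, $\epsilon$, $\delta$, and $d$ (Theorem~\ref{thm:lower}).
\item We evaluate the profile (Theorem~\ref{thm:explicit}). For every sub-Gaussian KRP, \eqref{eqn:svb} can be replaced by $\ell\ge C^d(r/\epsilon+r+L)$. For random signs, the term $2^dL$ is necessary. For Gaussian factors, the coefficient of $L$ can be made an absolute constant, and we determine the best exponential rate of the coefficient of $r/\epsilon$ that permits this.
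\item We deduce improved bounds for the randomized Tucker algorithms in~\cite{svb} (Section~\ref{sec:tucker}).
\end{enumerate}

\paragraph{Related work}
We start with embeddings. Ahle et al.~\cite{ahle} proved a Johnson-Lindenstrauss property for KRPs, with a term $\ln^d(1/\delta)$ in the sketch size. For subspace embeddings, Bujanovi\'c et al.~\cite{bgkl} obtained the dependence $r^{3/2}$ when $d=2$. Beretta and Musco~\cite{bm} showed that $2^{\mc{O}(d)}r\epsilon^{-2}\ln^{d+1}(r/(\epsilon\delta))$ columns give distortion $\epsilon$ for every $d$.

The closest results to ours use subspace injections. Cama\~no et al.~\cite[Theorems 1.3 and 5.1]{cemt} obtain a constant-factor Frobenius bound, at a fixed failure probability, from $\mc{O}(C^dr)$ columns, with $C=3$ for real Gaussian factors. They also study $\ell=\mc{O}(r)$, where the injectivity deteriorates with $d$~\cite[Section 5.4]{cemt}. Cazeaux et al.~\cite[Theorem 3.9 and Corollary 3.11]{cdf} track $\delta$. Specialized to Gaussian KRPs, their result gives the factor $\mc{O}(1+\sqrt{3^d/(\ell\delta)})$ once $\ell$ is of order $3^d(r+L)$. Townsend and Wang~\cite{tw} show that injectivity alone does not imply relative error with a comparable failure probability. Combining an injection with approximate matrix multiplication, as in Sarl\'os~\cite{sarlos}, gives the rate $r/\epsilon$ for fixed $d$ and $\delta$, so we do not claim that rate as new. Exponential lower bounds for Kronecker-structured queries appear in~\cite{msw} and~\cite[Section 5.2]{cemt}.

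The spectral error of the range finder is the radius of the section of an ellipsoid by the kernel of $\M\Omega\t$. For dense Gaussian matrices, bounds of the type proved here are known in this language~\cite{hknpu}, and Mendelson~\cite{mendelson} bounds such radii under a small-ball assumption. Our aim is to obtain such a bound while losing only a constant factor against the true sketch size, even though the relevant small-ball probabilities are exponentially small in $d$.

Several ideas in the proofs are borrowed. Pairing a forward martingale with a reverse one, in order to turn a leave-one-out estimate into a tail bound, is due to Aden-Ali et al.~\cite{acsz} in learning theory. Following the residual one column at a time is familiar from randomly pivoted Cholesky~\cite{cetw}. Truncated second moments resembling our profile were used by Yaskov~\cite{yaskov} for the least eigenvalue of a Gram matrix. Hard instances with very large leading singular values and a spread-out tail are standard; see, e.g.,~\cite{ew}.

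\section{Background}
\subsection{Notation}
Matrices and vectors are set in bold. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mc{R}(\cdot)$ for the range, and $\V{e}_j$ for the standard basis vectors. The symbols $\otimes$ and $\odot$ stand for the Kronecker product and the Khatri-Rao (columnwise Kronecker) product.

\subsection{Randomized low-rank approximations}
Let $\M{M}\in\R^{m\times N}$ and $1\le r\le\min\{m,N\}$. Split the SVD after the $r$ largest singular values:
\[
\M{M}=\M{M}_r+\M{M}_\perp,\qquad \M{M}_r=\M{U}_r\M\Sigma_r\M{V}_r\t,\qquad \M{M}_\perp=\M{U}_\perp\M\Sigma_\perp\M{V}_\perp\t .
\]
Given $\M\Omega\in\R^{N\times\ell}$, the range finder returns an orthonormal basis $\M{Q}$ of $\mc{R}(\M{M\Omega})$. We put $\M{P}=\M{QQ}\t$. Since $\M{MM}\t=\M{M}_r\M{M}_r\t+\M{M}_\perp\M{M}_\perp\t$, we have
\begin{equation}\label{eqn:split}
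\|(\M{I}-\M{P})\M{M}\|^2\le\|(\M{I}-\M{P})\M{M}_r\|^2+\|(\M{I}-\M{P})\M{M}_\perp\|^2
\end{equation}
in the spectral norm, and equality holds in the Frobenius norm.

\subsection{Probability background}\label{ssec:prob}
The sub-Gaussian norm of $X$ is $\inf\{t>0:\E\exp(X^2/t^2)\le2\}$. We use three known facts.

\paragraph{Nets} The unit sphere of an $r$-dimensional Euclidean space contains a $1/3$-net with at most $7^r$ points~\cite[Corollary 4.2.13]{vershynin}.

\paragraph{Tall matrices} Let $\M{H}\in\R^{n\times\ell}$ have independent entries with mean zero, variance one, and sub-Gaussian norm at most $K$. By~\cite[Lemma 3.4.2 and Theorem 4.6.1]{vershynin}, there is a constant $C_K$, depending only on $K$, such that
\begin{equation}\label{eqn:tall}
\prob\{\M{H}\t\M{H}\succeq (n/2)\M{I}\}\ge0.9\qquad\text{whenever } n\ge C_K\ell .
\end{equation}

\paragraph{Khintchine inequality} If $\V\omega$ has independent uniform $\pm1$ entries, then $\E|\V{x}\t\V\omega|\ge\|\V{x}\|_2/\sqrt2$ for every $\V{x}$~\cite{szarek}.

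\subsection{Khatri-Rao product matrices}
We work with the class of random matrices considered in~\cite{svb}.

\begin{definition}[KRP]
A KRP of order $d$ is a matrix $\M\Omega=\M\Omega^{(1)}\odot\cdots\odot\M\Omega^{(d)}\in\R^{N\times\ell}$, where $\M\Omega^{(j)}\in\R^{n_j\times\ell}$ and $N=n_1\cdots n_d$. All entries of all the factors are independent, with mean zero, variance one, and sub-Gaussian norm at most $K$, where $K\ge1$.
\end{definition}

Throughout, $\kappa\in(0,1]$ is a number such that
\begin{equation}\label{eqn:kappa}
(\E|\V{x}\t\V\omega|)^2\ge\kappa\qquad\text{for every column $\V\omega$ of every factor and every unit vector $\V{x}$.}
\end{equation}
We take $\kappa=2/\pi$ for Gaussian entries and $\kappa=1/2$ for random signs. The value $\kappa=1/(3K^4)$ is always admissible. Indeed, the entries have fourth moments at most $2K^4$, so $\E(\V{x}\t\V\omega)^4\le3K^4$, and H\"older's inequality gives $1\le(\E|\V{x}\t\V\omega|)^2\,\E(\V{x}\t\V\omega)^4$.

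\begin{definition}[Ratios and profile]
A \emph{ratio} of a random vector $\V\omega$ is a random variable
\[
W=\frac{(\V{x}\t\V\omega)^2}{\V\omega\t\M{B}\V\omega},
\]
where $\V{x}$ is a fixed unit vector and $\M{B}$ is a fixed symmetric positive definite matrix with trace one. We set $W=0$ when $\V\omega=\V0$. The \emph{profile} of $\M\Omega$ is
\[
\psi(\theta)=\inf_W\ \E\min\{1,\theta W\},\qquad\theta\ge0,
\]
where $W$ runs over all ratios of all columns of $\M\Omega$.
\end{definition}

A ratio compares the signal that a column collects from the direction $\V{x}$ with the noise that it collects from $\M{B}$. The profile is nondecreasing and concave, with $\psi(0)=0$, so
\begin{equation}\label{eqn:concave}
\psi(a\theta)\ge\min\{1,a\}\,\psi(\theta)\qquad\text{for }a>0.
\end{equation}
The next lemma lets us estimate it one mode at a time.

\begin{lemma}\label{lem:peel}
Let $F,G:[0,\infty)\to[0,\infty)$ be continuous.
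\begin{enumerate}
\item[(a)] Let $\V\omega=\V\xi\otimes\V\omega'$, with $\V\xi$ and $\V\omega'$ independent. Suppose that $G$ is concave and that $\E F(tw)\ge G(t)$ for all $t\ge0$ and all ratios $w$ of $\V\xi$. Then every ratio $W$ of $\V\omega$ satisfies $\E F(tW)\ge\inf_{W'}\E G(tW')$, where $W'$ runs over the ratios of $\V\omega'$.
\item[(b)] Suppose that $F$ is concave, that $c,\alpha>0$, and that $\E F(tw)\ge cF(t/\alpha)$ for all $t\ge0$ and all ratios $w$ of the columns of the factors of a KRP. Then $\E F(tW)\ge c^dF(t/\alpha^d)$ for every ratio $W$ of a column of the KRP.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W$ be defined by $\V{x}$ and $\M{B}$. Partition them into blocks $\V{x}_i$ and $\M{B}_{ij}$ indexed by the coordinates of $\V\xi$. Define $\V{a}$ and $\M{C}$ by $a_i=\V{x}_i\t\V\omega'$ and $c_{ij}=(\V\omega')\t\M{B}_{ij}\V\omega'$. Then $\V{x}\t\V\omega=\V{a}\t\V\xi$ and $\V\omega\t\M{B}\V\omega=\V\xi\t\M{C}\V\xi$. If $\V\omega'\ne\V0$, then $\M{C}$ is positive definite and we put $R=\|\V{a}\|_2^2/\tr\M{C}$. Otherwise we put $R=0$. Conditionally on $\V\omega'$, the variable $W$ is $R$ times a ratio of $\V\xi$. Hence $\E F(tW)\ge\E G(tR)$.

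The matrix $\M{B}'=\sum_i\M{B}_{ii}$ is positive definite with trace one, and $\tr\M{C}=(\V\omega')\t\M{B}'\V\omega'$. Therefore $R=\sum_{i:\V{x}_i\ne\V0}\|\V{x}_i\|_2^2\,W_i'$, where $W_i'$ is the ratio of $\V\omega'$ defined by $\V{x}_i/\|\V{x}_i\|_2$ and $\M{B}'$. The weights sum to one, so concavity of $G$ proves (a). Part (b) follows by induction on $d$, using (a) with $G(t)=cF(t/\alpha)$.
\end{proof}

\begin{lemma}\label{lem:profile}
The profile of a KRP of order $d$ satisfies $\psi(\theta)\ge\kappa^d\,\theta/(1+\theta)$. If $d\ge2$ and $\widetilde\psi$ is the profile of $\M\Omega^{(2)}\odot\cdots\odot\M\Omega^{(d)}$, then $\psi(\theta)\ge(\kappa/2)\,\widetilde\psi(\theta)$.
\end{lemma}
\begin{proof}
Let $F(t)=t/(1+t)$, so that $\frac12\min\{1,t\}\le F(t)\le\min\{1,t\}$. Let $w=(\V{x}\t\V\xi)^2/\V\xi\t\M{B}\V\xi$ be a ratio of a column $\V\xi$ of one factor, and put $D=t(\V{x}\t\V\xi)^2+\V\xi\t\M{B}\V\xi$. Then $\E D=1+t$ and $F(tw)D=t(\V{x}\t\V\xi)^2$. By \eqref{eqn:kappa} and the Cauchy-Schwarz inequality,
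\[
t\kappa\le\big(\E\sqrt{F(tw)D}\big)^2\le(1+t)\,\E F(tw).
\]
That is, $\E F(tw)\ge\kappa F(t)$, and Lemma~\ref{lem:peel}(b) gives the first claim. It also follows that $\E\min\{1,tw\}\ge(\kappa/2)\min\{1,t\}$, and Lemma~\ref{lem:peel}(a) gives the second.
\end{proof}

\section{Randomized range finding}
Section~\ref{ssec:main} states and discusses three theorems, which are proved in Sections~\ref{ssec:upper}--\ref{ssec:explicit}.

\subsection{Main results}\label{ssec:main}
Fix a target rank $r\ge1$, an accuracy $\epsilon>0$, and a failure probability $0<\delta<1$. We do not assume that $\epsilon$ is small. Set
\[
L=\ln(1/\delta),\qquad\theta=\frac{\epsilon\,(r+L)}{r}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\M\Omega\in\R^{N\times\ell}$ be a KRP, or any random matrix with independent columns, whose profile satisfies
\[
\ell\ge\frac{36\,(r+L)}{\psi(\theta)}.
\]
For every $\M{M}\in\R^{m\times N}$, with probability at least $1-\delta$, the output of the range finder obeys both
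\begin{align}
\|\M{M}-\M{QQ}\t\M{M}\|_F^2&\le(1+\epsilon)\|\M\Sigma_\perp\|_F^2,\label{eqn:frob}\\
\|\M{M}-\M{QQ}\t\M{M}\|_2^2&\le\|\M\Sigma_\perp\|_2^2+\frac{\epsilon}{r}\|\M\Sigma_\perp\|_F^2.\label{eqn:spec}
\end{align}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\M\Omega$ be a KRP of order $d\ge2$ in which each factor has identically distributed columns. Suppose that $\delta\le1/e$, that $\psi(\theta)\le\kappa/8$, and that $n_1\ge r+C_K\ell+(r+\ell)/\epsilon$. If
\[
\ell\le\frac{\kappa}{300}\cdot\frac{r+L}{\psi(\theta)},
\]
then there is a matrix $\M{M}$ for which, with probability greater than $\delta$, both \eqref{eqn:frob} and \eqref{eqn:spec} are false.
\end{theorem}

The two thresholds differ by a factor that depends only on $\kappa$. In the excluded case $\psi(\theta)>\kappa/8$, Theorem~\ref{thm:upper} asks for at most $288(r+L)/\kappa$ columns, whatever the order. We do not claim optimality in that case.

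To make the thresholds explicit for Gaussian factors, let $g$ be a standard normal variable and define
\begin{equation}\label{eqn:Psi}
w_b=\frac{g^2}{bg^2+1-b},\qquad\rho(s)=\inf_{0\le b\le1}\E\,w_b^s,\qquad\Psi_d(\theta)=\inf_{0\le s\le1}\theta^s\rho(s)^d.
\end{equation}
Let $\beta_*=\exp(-\E\ln g^2)=2e^{\gamma}\approx3.562$, where $\gamma$ is Euler's constant. We say that $\ell$ \emph{suffices} if the conclusion of Theorem~\ref{thm:upper} holds. We say that $\ell$ \emph{fails} if the conclusion of Theorem~\ref{thm:lower} holds once all the mode sizes are large enough. Statements about failure assume $d\ge2$ and $\delta\le1/e$.

\begin{theorem}[Explicit sketch sizes]\label{thm:explicit}
Let $T_d=\exp(C\sqrt{d\ln(2d)})$, where $C$ is a sufficiently large absolute constant.
\begin{enumerate}
\item[(a)] For every KRP, $\ell\ge36\,\kappa^{-d}(r/\epsilon+r+L)$ suffices.
\item[(b)] For random signs, $\ell\ge36\cdot2^d(r/\epsilon+r+L)$ suffices. If $d\ge4$, then $\ell\le2^d(r/\epsilon+r+L)/1200$ fails.
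\item[(c)] For Gaussian factors, $\ell\ge98\,T_d\,(r+L)/\Psi_d(\theta)$ suffices. If $\Psi_d(\theta)\le1/16$, then $\ell\le(r+L)/(500\,\Psi_d(\theta))$ fails.
\item[(d)] For Gaussian factors,
\[
\ell\ge98\max\big\{r+L,\ T_d\,\beta_*^d\,r/\epsilon\big\}
\]
suffices. If $0<\beta<\beta_*$, there is no constant $C'$ such that $\ell\ge C'\max\{r+L,\beta^dr/\epsilon\}$ suffices for all values of the parameters.
\end{enumerate}
\end{theorem}

\paragraph{Discussion}
Part (a) with $\epsilon=1$ already strengthens~\cite[Theorem 3.1]{svb}, under the same assumptions. The sketch size drops from $C^d(r+L)^d$ to $C^d(r+L)$, and the factor drops from $3+2\Gamma$ to $2$. Compared with~\cite{cemt,cdf}, part (a) lowers the Gaussian base from $3$ to $\pi/2$, makes the error factor independent of $\delta$, and covers the spectral norm. Note also that $L$ is added to $r/\epsilon$, and multiplies neither $r$ nor $1/\epsilon$.

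Parts (b) and (d) separate the two most common distributions. With random signs, the worst-case failure probability decays like $\exp(-c\,2^{-d}\ell)$. With Gaussian factors, it is at most $\exp(r-\ell/98)$ as soon as $\ell\ge98\,T_d\beta_*^dr/\epsilon$. This rate does not depend on the order.

Part (c) describes the whole trade-off for Gaussian factors. If $\theta=\beta^d$ with $0<\beta<\beta_*$ fixed, then as $d\to\infty$ the optimal worst-case sketch size is
\[
(r+L)\exp\big(d\,I(\beta)+\mc{O}(\sqrt{d\ln d})\big),\qquad I(\beta)=-\ln\inf_{0\le s\le1}\beta^s\rho(s)>0.
\]
If $\beta>\beta_*$, then $98(r+L)$ columns suffice for all large $d$. In particular, at a fixed failure probability, the worst-case error factor attainable with $\mc{O}(r)$ columns is $(2e^\gamma)^{d+o(d)}$.

Finally, part (d) helps to explain the good accuracy observed in~\cite{svb} on inputs with rapidly decaying spectra. Suppose that the singular values satisfy $\sigma_j\le\nu^{j-1}\sigma_1$ for a fixed $\nu<1$, and take $\epsilon=T_d\beta_*^d$. Since $\|\M\Sigma_\perp\|_F^2\le\sigma_1^2\nu^{2r}/(1-\nu^2)$, a Frobenius error of $\zeta\sigma_1$ is reached with $\mc{O}(d+\ln(1/\zeta)+L)$ columns. For such matrices, the order contributes only an additive linear term.

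\subsection{Proof of Theorem~\ref{thm:upper}}\label{ssec:upper}
We reveal the columns of the sketch in random order and follow the reciprocal of the squared residual of a fixed vector. This reciprocal increases by a multiple of a ratio at every step, unless the new column is far from the span of the earlier ones. The first two lemmas show that such steps are rare.

Let $\V\omega_1,\dots,\V\omega_\ell$ be the columns of $\M\Omega$, let $\V{y}_i=\M{M}\V\omega_i$, and let $\M\Pi=\M{I}-\M{U}_r\M{U}_r\t$. Thus $\M\Pi\V{y}_i=\M{M}_\perp\V\omega_i$. Call an index $i$ \emph{exceptional} in a set $\mc{S}\subseteq\{1,\dots,\ell\}$ if $i\in\mc{S}$ and
\[
\operatorname{dist}\big(\V{y}_i,\ \operatorname{span}\{\V{y}_j:j\in\mc{S}\setminus\{i\}\}\big)>2\|\M\Pi\V{y}_i\|_2 .
\]

\begin{lemma}\label{lem:loo}
For every realization of $\M\Omega$, each set $\mc{S}$ has at most $2r$ exceptional indices.
\end{lemma}
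\begin{proof}
Let $\mc{J}$ be the set of exceptional indices and let $k=|\mc{J}|$. For $i\in\mc{J}$, let $\V{p}_i$ be the component of $\V{y}_i$ orthogonal to $\operatorname{span}\{\V{y}_j:j\in\mc{J}\setminus\{i\}\}$. Since $\mc{J}\subseteq\mc{S}$, we have $\|\V{p}_i\|_2>2\|\M\Pi\V{y}_i\|_2$. In particular, the vectors $\V{y}_i$, $i\in\mc{J}$, are linearly independent. The vectors $\V{p}_i/\|\V{p}_i\|_2^2$ form the dual basis of their span, so the orthogonal projector onto this span is $\M{P}_{\mc{J}}=\sum_{i\in\mc{J}}\V{y}_i\V{p}_i\t/\|\V{p}_i\|_2^2$. Consequently,
\[
k-r\le k-\tr(\M{U}_r\t\M{P}_{\mc{J}}\M{U}_r)=\tr(\M\Pi\M{P}_{\mc{J}})=\sum_{i\in\mc{J}}\frac{\V{p}_i\t\M\Pi\V{y}_i}{\|\V{p}_i\|_2^2}\le\frac k2 .\qedhere
\]
\end{proof}

Let $\pi$ be a uniformly random permutation of $\{1,\dots,\ell\}$, independent of $\M\Omega$. Put $\mc{S}_t=\{\pi(1),\dots,\pi(t)\}$, and let $\mc{T}$ be the set of integers $t$ with $\ell/2<t\le\ell$. Call step $t$ \emph{bad} if $\pi(t)$ is exceptional in $\mc{S}_t$. Let $X$ be the number of bad steps in $\mc{T}$.

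\begin{lemma}\label{lem:backward}
We have $\E\,2^X\le e^{2r}$.
\end{lemma}
\begin{proof}
Condition on $\M\Omega$ and reveal $\pi(\ell),\pi(\ell-1),\dots$ in this order. The values $\pi(\ell),\dots,\pi(t+1)$ determine $\mc{S}_t$, and they determine which of the steps after $t$ are bad. Given these values, $\pi(t)$ is uniform on $\mc{S}_t$. By Lemma~\ref{lem:loo}, step $t$ is bad with conditional probability at most $2r/t$. Taking conditional expectations successively gives
\[
\E\,2^X\le\prod_{t\in\mc{T}}\Big(1+\frac{2r}{t}\Big)\le\exp\Big(2r\sum_{t\in\mc{T}}\frac1t\Big).
\]
Every $t\in\mc{T}$ is at least $|\mc{T}|=\lceil\ell/2\rceil$, so the last sum is at most one.
\end{proof}

\begin{lemma}\label{lem:forward}
Fix $\tau>\|\M\Sigma_\perp\|_F^2$ and a unit vector $\V{u}\in\R^N$. There is a random variable $S_{\V{u}}$ such that
\[
\E\,2^{-S_{\V{u}}}\le e^{-\ell\psi(\theta)/4}\qquad\text{and}\qquad(S_{\V{u}}-X)\,\|(\M{I}-\M{P})\M{M}\V{u}\|_2^2\le4\theta\tau .
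\]
\end{lemma}
\begin{proof}
We first construct $S_{\V{u}}$ and then compare it with the residual.

\emph{1. Defining $S_{\V{u}}$.} The matrix
\[
\M{B}=\frac1\tau\Big(\M{M}_\perp\t\M{M}_\perp+\frac{\tau-\|\M\Sigma_\perp\|_F^2}{N}\M{I}\Big)
\]
is positive definite with trace one, and $\|\M\Pi\V{y}_i\|_2^2\le\tau\,\V\omega_i\t\M{B}\V\omega_i$. Let $\M{P}_t$ be the orthogonal projector onto $\operatorname{span}\{\V{y}_i:i\in\mc{S}_t\}$, so that $\M{P}_0=\M0$ and $\M{P}_\ell=\M{P}$. Put $\V{f}_t=(\M{I}-\M{P}_t)\M{M}\V{u}$ and $q_t=\|\V{f}_t\|_2^2$. Then
\begin{equation}\label{eqn:key}
\|\M{M}\t\V{f}_t\|_2\ge\V{u}\t\M{M}\t\V{f}_t=q_t .
\end{equation}
Let $\V{x}_t=\M{M}\t\V{f}_{t-1}/\|\M{M}\t\V{f}_{t-1}\|_2$ if $q_{t-1}>0$, and $\V{x}_t=\V{u}$ otherwise. Let $W_t$ be the ratio of $\V\omega_{\pi(t)}$ formed with $\V{x}_t$ and $\M{B}$, and set
\[
\xi_t=\min\{1,\theta W_t\},\qquad S_{\V{u}}=\sum_{t\in\mc{T}}\xi_t .
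\]
Condition on $\pi$ and on $\V\omega_{\pi(1)},\dots,\V\omega_{\pi(t-1)}$. This fixes $\V{x}_t$ and $\xi_1,\dots,\xi_{t-1}$, while column $\pi(t)$ keeps its original law. Hence $\xi_t$ has conditional mean at least $\psi(\theta)$. Since $2^{-\xi}\le1-\xi/2$ on $[0,1]$, the conditional mean of $2^{-\xi_t}$ is at most $e^{-\psi(\theta)/2}$. The first claim follows because $|\mc{T}|\ge\ell/2$.

\emph{2. Bounding the residual.} The second claim is trivial if $q_\ell=0$, so assume that $q_0\ge\dots\ge q_\ell>0$. We show that
\begin{equation}\label{eqn:increment}
\frac1{q_t}-\frac1{q_{t-1}}\ge\frac{\xi_t}{4\theta\tau}\qquad\text{if step $t$ is not bad.}
\end{equation}
Let $\V{z}_t=(\M{I}-\M{P}_{t-1})\V{y}_{\pi(t)}$. Because $\M{P}_{t-1}\V{f}_{t-1}=\V0$,
\[
\V{f}_{t-1}\t\V{z}_t=\V{f}_{t-1}\t\M{M}\V\omega_{\pi(t)}=\|\M{M}\t\V{f}_{t-1}\|_2\;\V{x}_t\t\V\omega_{\pi(t)} .
\]
If $\V{z}_t=\V0$, this identity gives $W_t=0$, and \eqref{eqn:increment} holds. Otherwise $q_{t-1}-q_t=(\V{f}_{t-1}\t\V{z}_t)^2/\|\V{z}_t\|_2^2$. Since the step is not bad, $\|\V{z}_t\|_2^2\le4\tau\,\V\omega_{\pi(t)}\t\M{B}\V\omega_{\pi(t)}$. Using \eqref{eqn:key}, we find
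\[
\frac1{q_t}-\frac1{q_{t-1}}\ge\frac{q_{t-1}-q_t}{q_{t-1}^2}\ge\frac{(\V{x}_t\t\V\omega_{\pi(t)})^2}{\|\V{z}_t\|_2^2}\ge\frac{W_t}{4\tau}\ge\frac{\xi_t}{4\theta\tau},
\]
which is \eqref{eqn:increment}. All the increments of $1/q_t$ are nonnegative, and the bad steps contribute at most $X$ to $S_{\V{u}}$. Summing gives $1/q_\ell\ge(S_{\V{u}}-X)/(4\theta\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\mu=\ell\psi(\theta)\ge36(r+L)$ and fix $\tau>\|\M\Sigma_\perp\|_F^2$. Let $\mc{N}$ be a $1/3$-net of the unit sphere of $\mc{R}(\M{V}_r)$ with $|\mc{N}|\le7^r\le e^{2r}$. Markov's inequality and Lemmas~\ref{lem:backward} and~\ref{lem:forward} give
\[
\prob\{X\ge\mu/8\}\le e^{2r}2^{-\mu/8},\qquad\prob\Big\{\min_{\V{u}\in\mc{N}}S_{\V{u}}\le\mu/4\Big\}\le e^{2r}(2/e)^{\mu/4}.
\]
Both $(\ln2)/8$ and $(1-\ln2)/4$ exceed $0.076$. The two probabilities therefore sum to at most $2e^{2r-2.73(r+L)}\le\delta$. Outside these events, $S_{\V{u}}-X\ge\mu/8$ for all $\V{u}\in\mc{N}$. Let $\M{A}=(\M{I}-\M{P})\M{M}_r$. Since $\M{M}\V{u}=\M{M}_r\V{u}$ on $\mc{N}$, Lemma~\ref{lem:forward} yields $\|\M{A}\V{u}\|_2^2\le32\theta\tau/\mu$ for all $\V{u}\in\mc{N}$.

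Let $\V{v}\in\mc{R}(\M{V}_r)$ be a leading right singular vector of $\M{A}$, and choose $\V{u}\in\mc{N}$ within distance $1/3$ of $\V{v}$. Then $\V{u}\t\V{v}\ge17/18$ and $\|\M{A}\V{u}\|_2\ge\|\M{A}\|_2\,\V{u}\t\V{v}$. Hence
\[
\|\M{A}\|_2^2\le\Big(\frac{18}{17}\Big)^2\,\frac{32\,\theta\tau}{\mu}\le\frac{\theta\tau}{r+L}=\frac{\epsilon\tau}{r}.
\]
This holds with probability at least $1-\delta$ for each $\tau$, and $\M{A}$ does not depend on $\tau$. Letting $\tau$ decrease to $\|\M\Sigma_\perp\|_F^2$, we obtain $\|\M{A}\|_2^2\le(\epsilon/r)\|\M\Sigma_\perp\|_F^2$ with probability at least $1-\delta$. Finally, $\|\M{A}\|_F^2\le r\|\M{A}\|_2^2$, so \eqref{eqn:split} gives both \eqref{eqn:frob} and \eqref{eqn:spec}.
\end{proof}

The bound \eqref{eqn:frob} also holds after truncation to rank $r$, as in the randomized SVD. The truncation is the best Frobenius approximation of rank at most $r$ with range in $\mc{R}(\M{Q})$, and the competitor $\M{P}\M{M}_r$ has squared error $\|\M{A}\|_F^2+\|\M\Sigma_\perp\|_F^2$.

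\subsection{Proof of Theorem~\ref{thm:lower}}\label{ssec:lower}
We place a nearly extremal ratio on the last $d-1$ modes. The first mode is used to repeat it in $r$ directions and to prevent the tails of different columns from canceling.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{1. The matrix.} Let $n=n_1-r$, and write column $i$ of $\M\Omega$ as
\[
\V\omega_i=\begin{bmatrix}\V{g}_i\\ \V{h}_i\end{bmatrix}\otimes\V\omega_i',\qquad\V{g}_i\in\R^r,\quad\V{h}_i\in\R^n .
\]
By Lemma~\ref{lem:profile}, $0<\widetilde\psi(\theta)\le2\psi(\theta)/\kappa$. We can therefore choose $\V{x}$ and $\M{B}$ such that the corresponding ratios $W_i$ of the vectors $\V\omega_i'$, which are independent and identically distributed, satisfy $p:=\E\min\{1,\theta W_i\}\le4\psi(\theta)/\kappa$. The hypotheses give
\begin{equation}\label{eqn:p}
0<p\le1/2,\qquad\ell p\le(r+L)/75 .
\end{equation}
With $\sigma^2=2+75\epsilon$, define
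\[
\M{M}=\begin{bmatrix}\sigma\,\M{I}_r\otimes\V{x}\t&\M0\\ \M0&n^{-1/2}\,\M{I}_n\otimes\M{B}^{1/2}\end{bmatrix}.
\]
The first block carries the $r$ largest singular values, and $\|\M\Sigma_\perp\|_F^2=1$ and $\|\M\Sigma_\perp\|_2^2\le1/n$. The columns of the sketch are
\[
\V{y}_i=\begin{bmatrix}\sigma a_i\V{g}_i\\ n^{-1/2}\,\V{h}_i\otimes\V{b}_i\end{bmatrix},\qquad a_i=\V{x}\t\V\omega_i',\quad\V{b}_i=\M{B}^{1/2}\V\omega_i',\quad a_i^2=W_i\|\V{b}_i\|_2^2 .
\]

\emph{2. An event of probability greater than $\delta$.} Define
\[
\mc{J}=\{i:\theta W_i>1\},\qquad Z=\frac\theta r\sum_{i\notin\mc{J}}W_i\|\V{g}_i\|_2^2,\qquad\mc{E}_1=\{|\mc{J}|\le r/2,\ Z\le4\ell p\}.
\]
Since $\V{g}_i$ is independent of $W_i$, we have $\E(|\mc{J}|+Z)=\ell p$. If $L\le r$, then $4\ell p\le r/2$, and Markov's inequality gives $\prob(\mc{E}_1)\ge3/4$. If $L>r$, then \eqref{eqn:p} and the independence of the columns give
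\[
\prob\{\mc{J}=\emptyset\}\ge(1-p)^\ell\ge e^{-2\ell p}\ge e^{-4L/75},\qquad\E[Z\mid\mc{J}=\emptyset]\le\frac{\ell p}{1-p}\le2\ell p .
\]
Applying Markov's inequality conditionally, we see that $\prob(\mc{E}_1)\ge\frac12e^{-4L/75}$ in both cases.

Let $\M{H}=[\V{h}_1\ \cdots\ \V{h}_\ell]$, and let $\mc{E}_2$ be the event in \eqref{eqn:tall}. It is independent of $\mc{E}_1$. Since $L\ge1$,
\[
\prob(\mc{E}_1\cap\mc{E}_2)\ge0.45\,e^{-4L/75}>e^{-L}=\delta .
\]

\emph{3. The error on this event.} On $\mc{E}_2$, every $\V{c}\in\R^\ell$ satisfies
\[
\frac1n\Big\|\sum_ic_i\,\V{h}_i\otimes\V{b}_i\Big\|_2^2=\frac1n\big\|\M{H}\diag(\V{c})[\V{b}_1\ \cdots\ \V{b}_\ell]\t\big\|_F^2\ge\frac12\sum_ic_i^2\|\V{b}_i\|_2^2 .
\]
On $\mc{E}_1$, there are $k\ge r/2$ orthonormal vectors $\V{v}_1,\dots,\V{v}_k\in\R^r$ that are orthogonal to $\V{g}_i$ for all $i\in\mc{J}$. For every $j$ and $\V{c}$,
\[
1=\V{v}_j\t\Big(\V{v}_j-\sum_ic_ia_i\V{g}_i\Big)+\sum_{i\notin\mc{J}}c_ia_i\,\V{v}_j\t\V{g}_i ,
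\]
so the Cauchy-Schwarz inequality gives
\[
1\le\Big(\sigma^2\Big\|\V{v}_j-\sum_ic_ia_i\V{g}_i\Big\|_2^2+\frac12\sum_ic_i^2\|\V{b}_i\|_2^2\Big)D_j,\qquad D_j=\sigma^{-2}+2\sum_{i\notin\mc{J}}W_i(\V{v}_j\t\V{g}_i)^2 .
\]
The first factor is at most the squared distance from the stacked vector $(\sigma\V{v}_j;\V0)$ to $\sum_ic_i\V{y}_i$. Hence $\|(\M{I}-\M{P})(\sigma\V{v}_j;\V0)\|_2^2\ge1/D_j$. The vectors $(\sigma\V{v}_j;\V0)$ are the images under $\M{M}_r$ of the orthonormal vectors $(\V{v}_j\otimes\V{x};\V0)$. Moreover, by \eqref{eqn:p} and the identity $(r+L)/\theta=r/\epsilon$,
\[
\sum_{j=1}^kD_j\le\frac r{\sigma^2}+\frac{2rZ}{\theta}\le\frac{r^2}{75\epsilon}+\frac{8r^2}{75\epsilon}.
\]
It follows that
\[
\|(\M{I}-\M{P})\M{M}_r\|_F^2\ge\sum_{j=1}^k\frac1{D_j}\ge\frac{k^2}{\sum_jD_j}\ge\frac{75\epsilon}{36}>2\epsilon .
\]
Since $\M{P}$ has rank at most $\ell$, we also have $\|(\M{I}-\M{P})\M{M}_\perp\|_F^2\ge1-\ell/n\ge1-\epsilon$. By the equality in \eqref{eqn:split}, the bound \eqref{eqn:frob} is false. Finally,
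\[
\|(\M{I}-\M{P})\M{M}\|_2^2\ge\frac1r\|(\M{I}-\M{P})\M{M}_r\|_F^2>\frac{2\epsilon}r\ge\frac1n+\frac\epsilon r,
\]
so \eqref{eqn:spec} is false as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{ssec:explicit}
The remaining ingredient is the Gaussian profile. The next lemma shows that its exponential rate is attained when $\V{x}$ and $\M{B}$ are Kronecker products.

\begin{lemma}\label{lem:gauss}
For Gaussian factors of any sizes and every $\theta>0$, we have $\psi(T_d\theta)\ge\Psi_d(\theta)/e$. Conversely, $\limsup\psi(\theta)\le\Psi_d(\theta)$ as $\min_jn_j\to\infty$.
\end{lemma}
\begin{proof}
The variable $w_b$ in \eqref{eqn:Psi} always lies between $1$ and $g^2$. Thus, for $0\le s\le1$,
\begin{equation}\label{eqn:wb}
w_b^s\le1+g^2,\qquad\E\,w_b^s\ge\prob\{|g|\ge1\}.
\end{equation}
In particular, $\Psi_d(\theta)>0$, and $\E\,w_b^s$ is continuous in $b$.

\emph{1. A smooth version of the minimum.} For $0<\eta\le1/4$, let
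\[
F(t)=t\,(1+t^\eta)^{-1/\eta}\le\min\{1,t\}.
\]
The derivative $F'(t)=(1+t^\eta)^{-1-1/\eta}$ is decreasing, so $F$ is concave. For $a>0$, the function $y\mapsto F(a/y)=(1+(y/a)^\eta)^{-1/\eta}$ is convex, because it is a decreasing convex function of a concave function.

Consider a ratio $w$ of a standard Gaussian vector $\V\xi$. By rotational invariance, we may take $\V{x}=\V{e}_1$. Let $g$ be the first coordinate of $\V\xi$ and let $b=\V{e}_1\t\M{B}\V{e}_1\in(0,1]$. Then $\E[\V\xi\t\M{B}\V\xi\mid g]=bg^2+1-b$, and the conditional Jensen inequality gives
\begin{equation}\label{eqn:jensen}
\E F(tw)\ge\E F(tw_b).
\end{equation}

\emph{2. One mode.} Fix $t>0$ and let $s=1/(1+t^\eta)\in(0,1)$. For $v>0$, direct calculation gives
\[
F(tv)/F(t)=(1-s+sv^{-\eta})^{-1/\eta}.
\]
The inequality $1+x\le e^x$ and the weighted arithmetic-geometric mean inequality therefore imply
\begin{equation}\label{eqn:sandwich}
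\exp\big(-s(v^{-\eta}-1)/\eta\big)\le F(tv)/F(t)\le v^s .
\end{equation}
By Taylor's theorem, $v^{-\eta}-1\le-\eta\ln v+\frac12\eta^2(\ln v)^2\max\{1,v^{-\eta}\}$. Since $w_b$ lies between $1$ and $g^2$, we obtain
\[
F(tw_b)\ge F(t)\,w_b^s\,e^{-s\eta D},\qquad D=\tfrac12(\ln g^2)^2\max\{1,|g|^{-1/2}\}.
\]
The number $C_0=\E[(1+g^2)D]/\prob\{|g|\ge1\}$ is a finite absolute constant. Apply Jensen's inequality under the probability measure with density $w_b^s/\E\,w_b^s$, and use \eqref{eqn:wb}. This gives
\[
\E F(tw_b)\ge F(t)\,(\E\,w_b^s)\exp\Big(-s\eta\,\frac{\E[w_b^sD]}{\E\,w_b^s}\Big)\ge F(t)\,\rho(s)\,e^{-s\eta C_0}.
\]
Put $\alpha=\theta^{1/d}e^{\eta C_0}$. The upper bound in \eqref{eqn:sandwich}, with $v=1/\alpha$, reads $F(t)\ge\alpha^sF(t/\alpha)$. Together with \eqref{eqn:jensen}, this shows that
\[
\E F(tw)\ge\theta^{s/d}\rho(s)\,F(t/\alpha)\ge\Psi_d(\theta)^{1/d}F(t/\alpha).
\]
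The outer inequality is trivial at $t=0$.

\emph{3. All modes.} By Lemma~\ref{lem:peel}(b), $\psi(t)\ge\Psi_d(\theta)F(t/\alpha^d)$ for every $t>0$. Take $t=\alpha^d\eta^{-1/\eta}$. Then $F(t/\alpha^d)=(1+\eta)^{-1/\eta}\ge1/e$, and
\[
\ln(t/\theta)=C_0\eta d+\eta^{-1}\ln(1/\eta).
\]
For $\eta=\frac14\sqrt{\ln(2d)/d}\le\frac14$, the right-hand side is at most $C\sqrt{d\ln(2d)}$. Since $\psi$ is nondecreasing, the first claim follows.

\emph{4. The converse.} Fix $0<b<1$ and $0\le s\le1$. Take $\V{x}=\V{e}_1\otimes\cdots\otimes\V{e}_1$ and $\M{B}=\M{B}_1\otimes\cdots\otimes\M{B}_d$, where $\M{B}_j=\diag\big(b,\frac{1-b}{n_j-1}\M{I}_{n_j-1}\big)$. By the law of large numbers, the resulting ratio converges in distribution to a product of $d$ independent copies of $w_b$. The function $\min\{1,y\}$ is bounded, continuous, and at most $y^s$ for $y>0$. Hence $\limsup\psi(\theta)\le\theta^s(\E\,w_b^s)^d$. Take the infimum over $b$ and $s$.
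\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
We use the identity $(r+L)/\theta=r/\epsilon$ throughout.

(a) Lemma~\ref{lem:profile} gives $(r+L)/\psi(\theta)\le\kappa^{-d}(r/\epsilon+r+L)$. Apply Theorem~\ref{thm:upper}.

(b) Sufficiency is part (a) with $\kappa=1/2$. For the converse, we use the known obstruction for random signs (see~\cite[Section 5.2]{cemt}). Let $\V{x}$ be the Kronecker product of $d$ vectors $(\V{e}_1+\V{e}_2)/\sqrt2$, and let $\M{B}=(1-\eta)\V{x}\V{x}\t+\eta\M{I}/N$ with $0<\eta<1$. The resulting ratio is at most $1/(1-\eta)$, and it vanishes outside an event of probability $2^{-d}$. Letting $\eta\to0$ gives $\psi(\theta)\le2^{-d}\min\{1,\theta\}$. For $d\ge4$, this is at most $\kappa/8$. The threshold in Theorem~\ref{thm:lower} is then at least $2^d\max\{r+L,r/\epsilon\}/600$, which proves the claim.

(c) By \eqref{eqn:concave} and Lemma~\ref{lem:gauss}, $\psi(\theta)\ge\Psi_d(\theta)/(eT_d)$. Since $36e<98$, Theorem~\ref{thm:upper} gives sufficiency. If $\Psi_d(\theta)\le1/16$ and the modes are large enough, then $\psi(\theta)\le1.05\,\Psi_d(\theta)\le\kappa/8$, where $\kappa=2/\pi$. Since $\kappa/315>1/500$, Theorem~\ref{thm:lower} gives failure.

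(d) By Jensen's inequality, $\E\ln(bg^2+1-b)\le0$, so $\E\ln w_b\ge-\ln\beta_*$. A second application gives $\rho(s)\ge\beta_*^{-s}$, and hence $\Psi_d(\beta_*^d)=1$. By Lemma~\ref{lem:gauss} and \eqref{eqn:concave},
\[
\psi(\theta)\ge e^{-1}\min\{1,\theta/(T_d\beta_*^d)\},
\]
and Theorem~\ref{thm:upper} gives sufficiency. Now let $\beta<\beta_*$. The function $s\mapsto\beta^s\,\E|g|^{2s}$ equals one at $s=0$, where its derivative is $\ln(\beta/\beta_*)<0$. Since $\rho(s)\le\E|g|^{2s}$, it follows that $\Psi_d(\beta^d)\to0$ exponentially in $d$. Choose $\epsilon$ so that $\theta=\beta^d$. Then $\max\{r+L,\beta^dr/\epsilon\}=r+L$, and part (c) shows that $\ell=\lceil C'(r+L)\rceil$ fails for large $d$.
\end{proof}

\section{Application: Tucker compression}\label{sec:tucker}
Let $\T{X}\in\R^{n_1\times\cdots\times n_d}$ with $d\ge2$. Write $\M{X}_{(i)}$ for its mode-$i$ unfolding and $\times_i$ for multiplication along mode $i$.

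\subsection{Algorithms}
The algorithms in~\cite[Section 5]{svb} return $\widehat{\T{X}}=\T{X}\times_1\M{Q}_1\M{Q}_1\t\cdots\times_d\M{Q}_d\M{Q}_d\t$. Each $\M{Q}_i$ is computed by the range finder, using a KRP of order $d-1$ with $\ell_i$ columns. RHOSVD-KRP applies the range finder to $\M{X}_{(i)}$, and its memoized version shares the random factors between modes. RSTHOSVD-KRP applies it, with fresh factors, to the mode-$i$ unfolding $\M{G}_i$ of the partial core $\T{X}\times_1\M{Q}_1\t\cdots\times_{i-1}\M{Q}_{i-1}\t$.

\subsection{Analysis}
The guarantees in~\cite{svb} need $\ell_i\ge C^d\ln^d(2d\cdot9^{r_i}/\delta)$ and have an error factor greater than $3$. Theorem~\ref{thm:explicit} improves both.

\begin{theorem}
Let $\epsilon>0$ and $0<\delta<1$, and let $1\le r_i\le n_i$ be the target ranks. Suppose that
\[
\ell_i\ge36\,\kappa^{-(d-1)}\big(r_i/\epsilon+r_i+\ln(d/\delta)\big),\qquad1\le i\le d.
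\]
Then each of the three algorithms satisfies, with probability at least $1-\delta$,
\[
\|\T{X}-\widehat{\T{X}}\|_F^2\le(1+\epsilon)\sum_{i=1}^d\sum_{j>r_i}\sigma_j^2(\M{X}_{(i)}).
\]
For Gaussian factors, the same conclusion holds if $\ell_i\ge98\max\{r_i+\ln(d/\delta),\ T_{d-1}\beta_*^{d-1}r_i/\epsilon\}$ for all $i$.
\end{theorem}
\begin{proof}
Projections along different modes commute. Telescoping and the Pythagorean theorem give the identity of~\cite{vvm},
\[
\|\T{X}-\widehat{\T{X}}\|_F^2=\sum_{i=1}^d\|(\M{I}-\M{Q}_i\M{Q}_i\t)\M{G}_i\|_F^2 .
\]
Here $\M{G}_i=\M{X}_{(i)}\M{Z}_i$ for a matrix $\M{Z}_i$ with orthonormal columns. For the two HOSVD variants, term $i$ is therefore at most $\|(\M{I}-\M{Q}_i\M{Q}_i\t)\M{X}_{(i)}\|_F^2$, and we apply Theorem~\ref{thm:explicit}(a) or (d) to $\M{X}_{(i)}$. For the sequential variant, we apply it to $\M{G}_i$, conditionally on the earlier sketches, and use $\sigma_j(\M{G}_i)\le\sigma_j(\M{X}_{(i)})$. If an unfolding has fewer than $r_i$ columns, we lower the target rank to that number, and the tail is zero. In every case, term $i$ exceeds $(1+\epsilon)\sum_{j>r_i}\sigma_j^2(\M{X}_{(i)})$ with probability at most $\delta/d$. A union bound, which needs no independence between the modes, finishes the proof.
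\end{proof}

\section{Conclusions}
The worst-case sketch size of the Khatri-Rao range finder is governed by the quantity $(r+L)/\psi(\epsilon(r+L)/r)$, in both the Frobenius and the spectral norm. The powers $r^d$ and $\ln^d(1/\delta)$ in earlier bounds are unnecessary. The exponential dependence on $d$ cannot be removed in the worst case, but we have found its exact rate for random signs and for Gaussian factors. In the Gaussian case it can be confined to the term $r/\epsilon$. The numerical constants have not been optimized. Our lower bound needs one large mode, and it does not address sketch sizes below a constant multiple of $r+L$.

\end{document}
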